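\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsfonts,amsthm}
\usepackage{times}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem*{th0}{Theorem 0}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sp}{\mathbb{S}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator*{\argmax}{argmax}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\inte}{int}

\begin{document}

\title{The Housing Problem and the Gauss Curvature Flow: Large Markets and an Application to Revealed Preference}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper identifies the limit of the top trading cycles algorithm in large Shapley--Scarf markets, when houses are points of a convex body in $\R^d$ and utilities are linear. If houses have a density, competitive equilibria exist and coincide with the core. Call a market regular if the joint density of houses and tastes is a positive $C^2$ function times a bounded weight of bounded variation on tastes. We prove that a regular market has a unique equilibrium, that the algorithm converges to it, and that its budget sets are the unique weak solution of a nonlocal Gauss curvature flow. Without regularity, uniqueness can fail even when there is a joint density. By the duality of Ekeland and Galichon, the flow attaches a canonical utility function to regularly distributed demand data. It also solves Afriat's inequalities when, in addition, tastes are independent of endowments and the density of houses is log-concave.
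\end{abstract}

{\footnotesize \noindent\textbf{JEL codes}: primary C78, secondary C62, D11, D51.

\noindent Keywords: top trading cycles, indivisible goods, Gauss curvature flow, Monge--Amp\`ere equation, Afriat's theorem.}

\newpage

\section{Introduction}

The exchange of houses without money and the wearing of stones on a beach both became mathematical subjects in 1974. We show that, when houses are numerous and differentiated, they obey the same kind of equation.

\begin{itemize}
\item In the \emph{housing problem} of Shapley and Scarf, each of $n$ agents owns a house and ranks all the houses. Gale's top trading cycles algorithm (TTC) finds a competitive equilibrium. Roth and Postlewaite proved that, with strict preferences, there is no other. These results are combinatorial. They do not say how prices and trades depend on the distribution of houses and tastes, or whether that distribution determines them in a large market.

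\item In the \emph{Gauss curvature flow} of Firey, a convex stone is struck from random directions, and each blow removes the point that protrudes most in its direction. The surface then recedes at a speed proportional to its Gauss curvature.
\end{itemize}

Suppose that a house is a vector $z\in\R^d$ of characteristics, and that an agent of taste $\theta$ values it at $\theta\cdot z$. This case has a special status. Ekeland and Galichon (2013) showed that the housing problem is dual to revealed preference theory, and linear utilities are the counterpart of Afriat's linear budgets. Under TTC each agent leaves with the unsold house that protrudes most in the direction of her taste, so the unsold houses wear like a stone. The directions of the blows, however, are endogenous. An agent can buy only when her own house is sold. The buyers at any moment are therefore the owners of the houses on the surface, and their tastes may depend on what they own.

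Our main result, Theorem \ref{main}, concerns markets whose joint density of houses and tastes satisfies a positivity and smoothness condition, Assumption A. It states that \emph{equilibrium is unique, and its budget sets are the unique weak solution of a nonlocal Gauss curvature flow}. The blows are distributed according to the invariant law of a Markov chain that depends on the whole surface. The result holds in every dimension $d\geq2$ and until the last house is sold. It needs no smallness condition on the dependence between tastes and endowments, and no smoothness of the convex body of houses or of the solution. A law of large numbers for TTC follows (Theorem \ref{lln}).

The finite uniqueness proof is an induction that starts from the first trading cycle, and a continuum need not have a first cycle. This obstacle is real: Proposition \ref{many} gives a market with a joint density and a continuum of equilibria. Existence, core equivalence and the welfare theorems are more robust, and we prove them as soon as houses have a density.

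The duality carries these results over to consumer theory. For demand data that satisfy Assumption A, it gives a canonical utility function, and an index of departure from rationality that TTC estimates consistently. If moreover tastes are independent of endowments and houses have a log-concave density, the flow provides weights for which the equilibrium solves an optimal assignment problem.

\bigskip

The closest work in market design is Leshno and Lo (2021). They describe TTC for a continuum of students and \emph{finitely many} schools by ordinary differential equations, and prove uniqueness and convergence in that model. The use of a Markov chain to balance trade is theirs. Che and Tercieux (2026) study TTC with many objects and randomly drawn preferences and priorities, and Ekeland (2010) treats a continuum of differentiated goods traded for money. Core equivalence goes back to Aumann (1964). For economies described by distributions, see Greinecker and Kah (2021), who also obtain existence from finite approximations, and Greinecker and Podczeck (2026).

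The closest work in geometry is Bogachev and Kolesnikov (2009). They construct a unique weak Gauss curvature flow when the joint density of the direction and the time of the blows is \emph{given}, and Kolesnikov (2009) derives its change of variables formula. Our Lemmas \ref{jac} and \ref{comp} are variants of their results. In a housing market this joint density is itself unknown, and the main difficulty is to show that only one choice is consistent with the flow it generates. Calder and Smart (2020) obtain a different, local, curvature flow as the limit of convex hull peeling.

\bigskip

Section 2 develops the housing problem with a continuum of houses. Section 3 proves the main theorem and the convergence of TTC. Section 4 turns to revealed preference, and Section 5 concludes.

\section{The housing problem with a continuum of houses}

\subsection{The finite problem}

Let $d\geq2$. Let $\Omega\subset\R^d$ be a convex body, that is, a compact convex set with nonempty interior, and let $\Sp$ be the unit sphere, with surface measure $d\theta$. In a finite market, agent $i\in\{1,\dots,n\}$ owns a house $x_i\in\Omega$ and has a taste $\theta_i\in\Sp$. An allocation permutes the houses and gives $y_i$ to agent $i$. It is an equilibrium if houses can be priced so that each agent gets a favorite among those that cost no more than her own.

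At each step of TTC, every remaining agent points to the owner of one of her favorite unsold houses. One cycle is selected, and its members leave with the houses they point to. We allow arbitrary choices of favorites and of cycles. The following known facts are our benchmark.

\begin{th0}
Suppose that no agent is indifferent between two houses.

(i) (Shapley and Scarf 1974) The outcome of TTC is an equilibrium.

(ii) (Roth and Postlewaite 1977) It is the only equilibrium. It is also the only allocation on which no coalition can improve using its own houses, weakly for all members and strictly for one.

(iii) (Ekeland and Galichon 2013) An allocation is Pareto efficient if and only if it is a no-trade equilibrium when taken as the endowment, and if and only if it maximizes $\sum_i\lambda_i\,\theta_i\cdot y_i$ for some weights $\lambda_i>0$.
\end{th0}

\subsection{Equilibrium prices}

A \emph{market} is now a probability $\gamma$ on $\Omega\times\Sp$, the law of the endowment $x$ and the taste $\theta$ of a random agent. \emph{Throughout, the law $\mu$ of $x$ has a density with respect to Lebesgue measure.} An \emph{allocation} is the law $\pi$ of a triple $(x,\theta,y)$ with $(x,\theta)\sim\gamma$ and $y\sim\mu$.

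\begin{definition}[Equilibrium]
An allocation is an equilibrium, supported by the Borel price $p:\Omega\to\R$, if almost surely
\begin{equation}
y\in\argmax\{\theta\cdot z:\ z\in\Omega,\ p(z)\leq p(x)\}. \tag{EQUILIBRIUM}
\end{equation}
The price is \emph{normalized} if it takes values in $[0,1]$ and each budget set $K_s=\{p\leq s\}$, $0\leq s\leq1$, is compact and convex with $\mu(K_s)=s$.
\end{definition}

Since $x$ and $y$ have the same law, $p(y)=p(x)$ almost surely in equilibrium. We shall often use the following remark. For any nondecreasing family $(K_s)$ of compact convex sets, the set
\[
N=\bigcup_{r\in\mathbb{Q}}\partial K_r
\]
is Lebesgue null, and it contains $K_r\cap\partial K_s$ whenever $r<s$.

Say that an agent $(x,\theta,y)$ \emph{envies} an agent $(x',\theta',y')$ if $\theta\cdot y'>\theta\cdot y$. Our first lemma turns a ranking of the agents, in which envy only goes upwards, into a price that depends on the house alone.

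\begin{lemma}\label{rank}
Let $(x,\theta,y)$ have the law of an allocation. Let $U$ be a real random variable, with distribution function $F$, such that $(x,U)$ and $(y,U)$ have the same law. Suppose that, for an independent copy marked by primes, almost surely
\begin{equation}\label{envy}
\theta\cdot y'>\theta\cdot y\quad\text{implies}\quad U'>U.
\end{equation}
Then the allocation is an equilibrium, supported by a normalized price such that $p(x)=p(y)=F(U)$ almost surely.
\end{lemma}

\begin{proof}
Suppose first that $U$ is uniform on $[0,1]$. For $0<s\leq1$, let $C_s$ be the convex hull of the support of the law of $y$ on $\{U<s\}$. Put $K_s=\bigcap_{r>s}C_r$ for $s<1$, and $K_1=\Omega$. Then $p(z)=\min\{s:z\in K_s\}$ has sublevel sets $K_s$. The mean width of $C_s$ is monotone in $s$, so $K_s=C_s$ for all but countably many $s$.

Almost surely $y\in C_r$ for every rational $r\in(U,1]$, hence $y\in K_U$. By (\ref{envy}) and Fubini's theorem, almost surely $\theta\cdot z\leq\theta\cdot y$ for all $z\in C_U=K_U$. Thus $y$ is a favorite house in $K_U$, and $y\in\partial K_U$. If $p(y)<U$, then $y\in N$. So $p(y)=U$ almost surely, and $\mu(K_s)=s$. As $(x,U)$ has the law of $(y,U)$, also $p(x)=U$.

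In general, take $V$ uniform on $[0,1]$ and independent of $(x,\theta,y,U)$. The variable $\bar U=F(U-)+V(F(U)-F(U-))$ is uniform and satisfies the same hypotheses. Hence $\bar U=p(y)$. Since $V$ is independent of $(y,U)$, this forces $F$ to be continuous, and $\bar U=F(U)$.
\end{proof}

If $p_0$ is any equilibrium price, the lemma applies to $U=p_0(x)$. The same allocation is therefore supported by a normalized price equal to $F\circ p_0$ almost everywhere for $\mu$, and we lose nothing by normalizing.

We say that finite markets \emph{converge} to $\gamma$ if the empirical laws of $(x_i,\theta_i)$ converge weakly to $\gamma$. Independent samples from $\gamma$ do so almost surely.

\begin{theorem}\label{exist}
Every market has an equilibrium. If finite markets converge to $\gamma$, every limit point of the empirical laws of their TTC outcomes $(x_i,\theta_i,y_i)$ is an equilibrium of $\gamma$.
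\end{theorem}

\begin{proof}
Draw an agent uniformly from a finite market. If the departure of her cycle lowers the fraction of unsold houses from $b$ to $a$, draw her \emph{rank} $U$ uniformly from $(a,b)$. Then $U$ is uniform on $[0,1]$. The pairs $(x,U)$ and $(y,U)$ have the same law, because a cycle receives the houses it owns. For two independent draws, the event $\{\theta\cdot y'>\theta\cdot y,\ U'<U\}$ is null.

The laws of $(x,\theta,y,U)$ have limit points, by compactness. All three properties pass to the limit, the last one because the event is open. In the limit $(x,\theta)\sim\gamma$, and Lemma \ref{rank} applies.
\end{proof}

\subsection{The core and the welfare theorems}

A coalition is a part of the population, together with a new house $z$ for each of its members.

\begin{definition}[Core]
A finite measure $\beta$ on quadruples $(x,\theta,y,z)$ is an \emph{improvement} on $\pi$ if its $(x,\theta,y)$-marginal is at most $\pi$, and $\theta\cdot z\geq\theta\cdot y$ holds $\beta$-almost everywhere, strictly on a set of positive measure. The allocation is in the \emph{core} if no improvement has equal $z$- and $x$-marginals. It is \emph{Pareto efficient} if no improvement has equal $z$- and $y$-marginals.
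\end{definition}

\begin{theorem}\label{core}
In every market, the core is the set of equilibria. An allocation is Pareto efficient if and only if there is a normalized price $p$ such that, almost surely, $y$ maximizes $\theta\cdot z$ on $\{p\leq p(y)\}$.
\end{theorem}

The second statement is the continuum form of the welfare theorem that Ekeland and Galichon derive from Afriat's theorem. The proof builds a ranking from countably many upper sets, a standard device in utility theory (see Reny 2015).

\begin{proof}
The second statement is the first one, applied to the no-trade allocation of the market $(y,\theta)$.

Let $\pi$ be an equilibrium with normalized price $p$, and let $\beta$ be an improvement with equal $z$- and $x$-marginals. Then $z\notin N$ almost everywhere. So $\theta\cdot z\geq\theta\cdot y$ implies $p(z)\geq p(x)$, while $\theta\cdot z>\theta\cdot y$ implies $p(z)>p(x)$. This contradicts $\int p(z)\,d\beta=\int p(x)\,d\beta$.

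Conversely, let $\pi$ be in the core. As $x$ and $y$ have the same law, there is a stationary Markov chain of agents $(x_n,\theta_n,y_n)_{n\in\mathbb{Z}}$, each of law $\pi$, with $x_{n+1}=y_n$. Write the open set $\{((\theta,y),z):\theta\cdot z>\theta\cdot y\}$ as a union of open rectangles $A_k\times B_k$, $k\geq1$. Consider the shift-invariant events
\[
\mathcal{A}_k=\{(\theta_n,y_n)\in A_k\text{ for some }n\},\qquad
\mathcal{B}_k=\{x_n\in B_k\text{ for some }n\},
\]
and draw an arrow $k\to l$ when $\Prob(\mathcal{B}_k\cap\mathcal{A}_l)>0$.

We claim that the arrows form no cycle, not even a loop. If $k\to l$, then by Poincar\'e recurrence and stationarity there is $m\geq0$ such that $\{x_0\in B_k,\ (\theta_m,y_m)\in A_l\}$ has positive probability. Draw a string of agents $0,\dots,m$ conditionally on this event, and let each agent $n<m$ keep $y_n=x_{n+1}$. The string is left with a spare house in $B_k$ and an unhoused agent in $A_l$. Given a cycle of arrows, draw one string for each arrow, and give the unhoused agent of each string the spare house of the next. These agents strictly gain, the others are unaffected, and the group uses exactly its own houses. The law of each member is at most a constant times $\pi$. A small multiple of the sum of the laws of their quadruples then contradicts the core property. This proves the claim.

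Let $Z_k$ be the union of the $\mathcal{B}_l$ over all $l$ that can be reached from $k$ by arrows, including $l=k$. Put $U=\sum_k2^{-k}1_{Z_k}$. By shift invariance, $(x_0,U)$ and $(y_0,U)$ have the same law.

Take two independent trajectories $\omega,\omega'$, and suppose that agent $0$ of $\omega$ envies agent $0$ of $\omega'$. Then $\omega\in\mathcal{A}_k$ and $\omega'\in\mathcal{B}_k$ for some $k$. Outside a null set, $\omega\in\mathcal{B}_l$ implies $l\to k$. Hence every $Z_j$ that contains $\omega$ contains $\omega'$. Moreover $Z_k$ contains $\omega'$ but not $\omega$, since there is no cycle. So $U(\omega')>U(\omega)$, and Lemma \ref{rank} applies.
\end{proof}

\subsection{A market with many equilibria}

If $\gamma$ has a density, almost every agent has a single favorite in any given compact set of houses. This is the natural analogue of strict preferences, but it does not ensure uniqueness.

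\begin{proposition}\label{many}
For $d=4$, there is a market with a density on $\Omega\times\Sp$ that has a continuum of equilibrium allocations.
\end{proposition}

\begin{proof}
We first construct small disjoint balls $X_j$ and spherical caps $\Theta_j$, $j\geq1$, such that every taste in $\Theta_j$ ranks houses as follows:
\begin{equation}\label{ranking}
X_{j+2}\ \succ\ X_{j+1}\ \succ\ X_{j-3}\ \succ\ \text{all other balls}.
\end{equation}
The term $X_{j-3}$ is omitted if $j\leq3$. Let $t_i=1-2^{-i}$ for $i\in\mathbb{Z}$, and let $z_i=(t_i,t_i^2,t_i^3,t_i^4)$. Put
\[
Q_j(t)=(t-t_{j-3})^2(t-c_j)(c_j'-t),\qquad c_j\in(t_j,t_{j+1}),\quad c_j'\in(t_{j+2},t_{j+3}),
\]
with $c_j$ so close to $t_{j+1}$ that $Q_j(t_{j+2})>Q_j(t_{j+1})>0=Q_j(t_{j-3})$. All other values $Q_j(t_i)$ are negative. Up to an additive constant $Q_j(t_i)=a_j\cdot z_i$, where the vectors $a_j$ are nonzero and bounded. So $a_j$ ranks the points $z_i$ as in (\ref{ranking}).

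For fixed $i$, the margins of the comparisons that involve $z_i$ are bounded away from zero, because $Q_j(t_i)\to-(1-t_i)^4$ as $j\to\infty$ and $Q_j(1)<0$ for each $j$. We can thus choose balls $X_i$ around the $z_i$ that preserve a third of every margin, each at positive distance from the union of the others. For fixed $j$ the margins are also bounded away from zero, so a small cap $\Theta_j$ around $a_j/|a_j|$ will do. Let $\Omega$ contain all the balls.

Let $\zeta\in(-1,0)$ solve $1+\zeta+\zeta^3=0$. For $\alpha\in[-1,1]$ put $\phi_j=|\zeta|^j+\alpha\zeta^j\geq0$. Then
\[
\phi_j+\phi_{j+1}+\phi_{j+3}=2|\zeta|^j
\]
does not depend on $\alpha$. Let $\gamma$ spread a mass proportional to $2|\zeta|^j$ uniformly on $X_j\times\Theta_j$, and call these agents type $j$.

Fix $\alpha$ and put $\nu_j=\lfloor M\phi_j\rfloor$. Form a finite market with $\nu_j+\nu_{j+1}+\nu_{j+3}$ agents of type $j$, given by the first terms of a sequence equidistributed in $X_j\times\Theta_j$. These markets converge to $\gamma$ as $M\to\infty$. Run TTC in phases $j\geq4$, in decreasing order. At the start of phase $j$ no type above $j$ remains. By (\ref{ranking}), as long as the three types are present, type $j$ points to type $j-3$, which points to type $j-1$, which points to type $j$. Every cycle among them uses equal numbers of the three types. By downward induction, phase $j$ starts with $\nu_j$ agents of type $j$ and at least $\nu_j$ of each of the other two types, and it removes $\nu_j$ agents of each.

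Thus exactly $\nu_4$ agents of type $4$ receive a house in $X_1$. By Theorem \ref{exist}, $\gamma$ has an equilibrium in which the mass of such agents is $\phi_4/\sum_j2|\zeta|^j$. This number is different for each $\alpha$.
\end{proof}

\section{Top trading cycles and the Gauss curvature flow}

\subsection{The flow and the main theorem}

We now introduce the regular markets.

\bigskip

\noindent\textbf{Assumption A.} \emph{The market has a density $g(x,\theta)w(\theta)$ on $\Omega\times\Sp$, where $g$ is positive and $C^2$ on this compact set, and $w$ is a bounded probability density on $\Sp$ of bounded variation.}

\bigskip

The weight $w$ may vanish. For instance it may be uniform on an orthant, so that agents agree on which characteristics are desirable. The density of houses is $f(x)=\int g(x,\theta)w(\theta)\,d\theta$. The taste of the owner of $x$ has density $k(x,\cdot)\,w$, where $k=g/f$.

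Suppose that the unsold houses fill a convex body $K\subset\Omega$, with support function $h_K(\theta)=\max_{z\in K}\theta\cdot z$, $\theta\in\R^d$. Almost every taste $\theta$ has the single favorite $\nabla h_K(\theta)$. Passing from an agent to the owner of her favorite house defines a Markov chain on tastes, with transition density $k(\nabla h_K(\theta),\eta)w(\eta)$. Since $k$ is bounded away from zero, the transition is a strict contraction in total variation. It has a unique invariant probability density $\rho_K=r_Kw$, where
\begin{equation}\label{inv}
r_K(\eta)=\int_{\Sp}k(\nabla h_K(\theta),\eta)\,\rho_K(\theta)\,d\theta .
\end{equation}

Along a trading cycle the buyers are also the sellers, so we expect $\rho_K$ to describe the agents who are leaving. If $K_s$ is what remains when a fraction $s$ is unsold, and $h(\theta,s)=h_{K_s}(\theta)$, this suggests the equation
\begin{equation}
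f(\nabla h)\;\partial_sh\;\det D^2h=\rho_{K_s}(\theta),\qquad K_1=\Omega. \tag{FLOW}
\end{equation}
Here $D^2h$ is the Hessian in $\theta$, restricted to $\theta^\perp$. Its determinant is the inverse of the Gauss curvature $\kappa$. So, as $s$ decreases, the surface moves inwards at speed $\rho_{K_s}\kappa/f$.

Budget sets need not be smooth, and we read the equation in the manner of Aleksandrov. Call \emph{chain} a nondecreasing family $L=(L_s)_{a\leq s\leq b}$ of convex bodies in $\Omega$ that is continuous for the Hausdorff distance $d_H$. Write $h_L(\theta,s)$ for its support function. A pair $(\theta,s)\in\Sp\times[a,b]$ \emph{demands} $z$ if $z\in L_s$ and $\theta\cdot z=h_L(\theta,s)$. Let $P_L(E)$ be the set of houses demanded by pairs in $E$, and let $m_L(E)=\mu(P_L(E))$.

\begin{definition}[Weak solution]
A family $K=(K_s)_{0<s\leq1}$ with $K_1=\Omega$ is a weak solution of (FLOW) if, on every interval $[a,1]$ with $a>0$, it is a chain with $m_K=\rho_{K_s}(\theta)\,d\theta\,ds$.
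\end{definition}

\begin{theorem}\label{main}
Under Assumption A:

(i) There is exactly one equilibrium allocation and exactly one normalized equilibrium price $p$. Almost every agent $(x,\theta)$ receives $\nabla h(\theta,p(x))$, where $h(\cdot,s)$ is the support function of $K_s=\{p\leq s\}$.

(ii) The budget sets $K_s$ form the unique weak solution of (FLOW).

(iii) For every $a\in(0,1)$ there is a constant $C$ with the following property. If a market has density $\tilde gw$, with $\tilde g$ continuous and $\sup|\tilde g-g|\leq\delta\leq\frac12\min g$, then the budget sets of any of its normalized equilibrium prices satisfy
\[
d_H(K_s,\tilde K_s)\leq C\delta\qquad\text{for all }s\in[a,1].
\]
\end{theorem}

Two solutions have different right-hand sides, so they cannot be compared directly. Moreover $\rho_K$ depends on $\nabla h_K$, whereas a comparison argument only controls $h_K$. The proof rests on two estimates. First, convexity allows an integration by parts that recovers the missing derivative. Second, mixing a solution with a rapidly shrinking ball speeds up the sales by enough to absorb the remaining discrepancy.

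\subsection{Equilibria as weak solutions}

In this subsection $g$ only needs to be positive and continuous, so the results also apply to the market $\tilde gw$.

We use a theorem of Krylov (1987, Appendix 2): a function $u(\xi,s)$, convex in $\xi$ and monotone in $s$, has at almost every point a Taylor expansion of order two in $\xi$ and order one in $s$, with remainder $o(|\Delta\xi|^2+|\Delta s|)$. By homogeneity, the support function of a chain has such an expansion at almost every point of $\Sp\times[a,b]$. At these points put
\[
j_L=\partial_sh_L\,\det D^2h_L .
\]
This is the determinant of a positive semidefinite block-diagonal $d\times d$ matrix that is linear in $h_L$. Minkowski's determinant inequality therefore gives, for $L_s=(1-\alpha)L^0_s+\alpha L^1_s$ with $0\leq\alpha\leq1$,
\begin{equation}\label{bm}
j_L^{1/d}\geq(1-\alpha)\,j_{L^0}^{1/d}+\alpha\,j_{L^1}^{1/d}\qquad\text{almost everywhere.}
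\end{equation}

The next lemma adapts Lemma 2.7 of Bogachev and Kolesnikov (2009) and Theorem 3.12 of Kolesnikov (2009). We give a proof because we need arbitrary chains, for which $m_L$ may have a singular part.

\begin{lemma}\label{jac}
For any chain $L$, almost every house is demanded by at most one pair $(\theta,s)$. Hence $m_L$ is a Borel measure. Its absolutely continuous part has density $f(\nabla h_L)\,j_L$.
\end{lemma}

\begin{proof}
A house demanded at two levels $s$ lies in the null set $N$ of the chain. If it is demanded by two tastes at one level, then $\theta_1\cdot e>0>\theta_2\cdot e$ for some rational vector $e$. For fixed $e$, such houses form a $\sigma$-compact set that meets each line parallel to $e$ at most once. Indeed, let $z$ and $z+te$ be two of them, where $z$ has the weakly higher level $s$ and is demanded by $\theta_1,\theta_2$. Then $z+te\in L_s$, so $t\theta_1\cdot e\leq0$ and $t\theta_2\cdot e\leq0$, and $t=0$. By Fubini's theorem the set is null. Thus $m_L$ is the image of a restriction of $\mu$ under the map that sends a house to the pair demanding it.

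Fix $(\theta_0,s_0)$, with $a<s_0<b$, at which Krylov's expansion holds and which is a Lebesgue point of $m_L$ for the doubling metric $|\theta-\theta'|+|s-s'|^{1/2}$. Almost every point qualifies. Rotate so that $\theta_0=(0,\dots,0,1)$, and put $u(\xi,s)=h_L((\xi,1),s)$ for $\xi\in\R^{d-1}$. This chart of the sphere has Jacobian $1$ at $\xi=0$. Identify a house $z$ with the affine function $\xi\mapsto(\xi,1)\cdot z$. By homogeneity and convexity, $z$ is demanded at $(\xi,s)$ exactly when it supports $u(\cdot,s)$ at $\xi$, locally or globally. We extend the notation $P$ to other functions in this way.

Let $Q=\{|\xi|\leq2r,\ 0\leq s-s_0\leq2r^2\}$. Let $v_1,v_2$ be continuous on $Q$, convex in $\xi$ and nondecreasing in $s$, with $v_1<v_2$ on the side $|\xi|=2r$ and on the top $s=s_0+2r^2$. Then
\begin{equation}\label{slide}
P_{v_1}(E)\subset P_{v_2}(E),\qquad\text{where }E=\{v_2\leq v_1\}.
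\end{equation}
To see this, let $z$ support $v_1(\cdot,s)$ at a point of $E$. Take the largest $s'\geq s$ at which $v_2(\xi',s')\leq z(\xi')$ for some $\xi'$. Since $z\leq v_1(\cdot,s')$, the point $(\xi',s')$ is in $E$, hence on neither the side nor the top. By maximality, $z$ supports $v_2(\cdot,s')$ there.

Let $\varphi$ be the Taylor polynomial of $u$ at $(0,s_0)$, with Hessian $A=D^2h_L\geq0$ and $s$-derivative $c=\partial_sh_L\geq0$. For $\eta>0$ set
\[
\varphi^\pm=\varphi\pm\eta(\psi-r^2),\qquad\psi=\tfrac12|\xi|^2+s-s_0 .
\]
For small $r$ we have $|u-\varphi|\leq\eta r^2/2$ on $Q$. So $\varphi^-<u<\varphi^+$ on the side and the top. The sets $E^+=\{\varphi^+\leq u\}$ and $E^-=\{u\leq\varphi^-\}$ contain $Q\cap\{\psi\leq r^2/2\}$, a fixed proportion of $Q$.

The map that sends $(\xi,s)$ to the tangent affine function of $\varphi^+(\cdot,s)$ at $\xi$ is injective, with constant Jacobian $(c+\eta)\det(A+\eta I)$. The same holds for $\varphi^-$, with $-\eta$ in place of $\eta$, if $c\det A>0$ and $\eta$ is small. By (\ref{slide}),
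\begin{align*}
|P_u(E^+)|&\leq(c+\eta)\det(A+\eta I)\,|E^+|,\\
|P_u(E^-)|&\geq(c-\eta)\det(A-\eta I)\,|E^-|,
\end{align*}
the second inequality under the condition just stated. As $r\to0$ the houses in $P_u(Q)$ tend to $\nabla h_L(\theta_0,s_0)$, and $f$ is continuous on $\Omega$. Letting $r\to0$ and then $\eta\to0$ gives the density $f(\nabla h_L)\,c\det A$. When $c\det A=0$ the first inequality suffices.
\end{proof}

\begin{lemma}\label{equiv}
The weak solutions of (FLOW) are exactly the families of budget sets of normalized equilibrium prices. In equilibrium, $y=\nabla h(\theta,p(x))$ almost surely.
\end{lemma}

\begin{proof}
For any normalized $p$, let $\mu_s$ be the conditional law of $x\sim\mu$ given $p(x)=s$. Under $\gamma$, the pair $(\theta,p(x))$ has density
\begin{equation}\label{owners}
\rho_s(\theta)=w(\theta)\int k(z,\theta)\,\mu_s(dz).
\end{equation}

Let $p$ be a normalized equilibrium price. Its budget sets form a chain on each $[a,1]$, because $\mu(K_s)=s$, $f>0$, and nested convex bodies of equal volume coincide. As $(\theta,p(x))$ has a density, the favorite is almost surely unique, so $y=\nabla h(\theta,p(x))$. Since $y\sim\mu$ and $p(y)=p(x)$, the measure $\mu_s$ is the image of $\rho_s$ under $\nabla h(\cdot,s)$ for almost every $s$. Then (\ref{owners}) says that $\rho_s$ is invariant, so $\rho_s=\rho_{K_s}$. By Lemma \ref{jac}, $(\theta,p(x))$ is almost surely the only pair that demands $y$. Its law is therefore $m_K$.

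Conversely, let $K$ be a weak solution. By continuity $P_K(\Sp\times[s,1])=\Omega\setminus\inte K_s$, so $\mu(K_s)=s$. Hence $p(z)=\inf\{s:z\in K_s\}$ is normalized. Almost every $z$ is demanded by exactly one pair $(n(z),p(z))$, and for $z\sim\mu$ this pair has density $\rho_{K_s}(\theta)$. It follows that $z=\nabla h(n(z),p(z))$ almost surely, and that $\mu_s$ is the image of $\rho_{K_s}$ under $\nabla h(\cdot,s)$. By (\ref{inv}) and (\ref{owners}), $(\theta,p(x))$ has the same law as $(n(z),p(z))$. So $y=\nabla h(\theta,p(x))$ has law $\mu$, and it defines an equilibrium.
\end{proof}

A chain that sells houses at least as fast as the flow, in every direction, stays inside it. The argument follows Theorem 3.4 of Bogachev and Kolesnikov (2009).

\begin{lemma}\label{comp}
Let $K$ be a weak solution, and let $L$ be a chain on $[a,b]\subset(0,1]$. If $L_b\subset K_b$ and $f(\nabla h_L)\,j_L\geq\rho_{K_s}$ almost everywhere, then $L_s\subset K_s$ for all $s\in[a,b]$.
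\end{lemma}

\begin{proof}
It is enough to treat $s=a$. Let $E=\{h_K\leq h_L\}\subset\Sp\times[a,b]$ and $G=(\inte L_a)\setminus K_a$. The sets $G$ and $P_L(E)$ are disjoint. A point $z$ of either set lies in $L_s\setminus\inte K_s$ for some $s$, and it lies in $K_b$. By continuity, $z\in\partial K_{s'}$ for some $s'\in[s,b]$. If $\theta'$ is an outer normal there, then $h_K(\theta',s')=\theta'\cdot z\leq h_L(\theta',s')$. So $z\in P_K(E)$. With Lemma \ref{jac} we get
\[
\mu(G)+\int_Ef(\nabla h_L)\,j_L\ \leq\ \mu(G)+m_L(E)\ \leq\ m_K(E)=\int_E\rho_{K_s}.
\]
Hence $\mu(G)=0$, and the open set $G$ is empty.
\end{proof}

\subsection{Uniqueness of equilibrium}

Let $g$ and $\tilde g$ be as in Theorem \ref{main}(iii). Tildes mark the objects attached to the second market. The functions $f,\tilde f,k,\tilde k$, and hence $r_K$ and $\tilde r_K$, lie between positive constants that depend only on $g$. Also $|f-\tilde f|+|k-\tilde k|\leq C\delta$.

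\begin{lemma}\label{lip}
There is a constant $C$, depending only on $\Omega$, $g$ and $w$, such that for all convex bodies $K,\tilde K\subset\Omega$,
\[
\sup_{\Sp}|r_K-\tilde r_{\tilde K}|\leq C\,\big(d_H(K,\tilde K)+\delta\big).
\]
\end{lemma}

\begin{proof}
Write $h,\tilde h$ for the support functions, and fix $\eta\in\Sp$. We first bound
\[
T=\int_{\Sp}\big[k(\nabla h(\theta),\eta)-k(\nabla\tilde h(\theta),\eta)\big]\rho_K(\theta)\,d\theta .
\]
Take a smooth $\chi$, compactly supported in $(1,2)$, with $\int\chi(t)t^{d-1}dt=1$. Put $W(\xi)=\chi(|\xi|)\rho_K(\xi/|\xi|)$ on $\R^d$. By (\ref{inv}), $r_K$ is Lipschitz uniformly in $K$. So the supremum and the total variation of $W$ are bounded uniformly in $K$.

Let $h_\alpha=\alpha h+(1-\alpha)\tilde h$. Its gradient is homogeneous of degree zero and takes values in $\Omega$. Thus
\[
T=\int_0^1\!\!\int_{\R^d}Z_\alpha\cdot\nabla(h-\tilde h)\,d\xi\,d\alpha,\qquad
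Z_\alpha=W\,\nabla_xk(\nabla h_\alpha,\eta).
\]
Since $h_\alpha$ is convex, its distributional Hessian is a measure dominated by its Laplacian. Testing against a cutoff function shows that the Laplacian has mass at most $C\sup|\nabla h_\alpha|$ on $\{|\xi|<2\}$. So $\nabla h_\alpha$ has uniformly bounded variation there. Bounds on the supremum and the variation are preserved by composition with the Lipschitz map $\nabla_xk(\cdot,\eta)$, and by products. Hence $\operatorname{div}Z_\alpha$ is a measure of mass at most $C$, supported in $\{|\xi|<2\}$. Mollifying $h-\tilde h$ and integrating by parts, we obtain
\[
|T|\leq C\sup_{|\xi|\leq2}|h-\tilde h|=2C\,d_H(K,\tilde K).
\]

Now let $e=r_K-\tilde r_{\tilde K}$. By (\ref{inv}),
\begin{equation}\label{diff}
e(\eta)=e_0(\eta)+\int\tilde k(\nabla\tilde h(\theta),\eta)\,e(\theta)w(\theta)\,d\theta,
\end{equation}
where $\sup|e_0|\leq C(d_H(K,\tilde K)+\delta)$. As $\int ew=0$, we may replace $\tilde k$ by $\tilde k-c$ in (\ref{diff}), with $c=\min\tilde k$. Integrating the absolute value against $w(\eta)\,d\eta$ gives
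\[
\int|e|w\leq\sup|e_0|+(1-c)\int|e|w .
\]
So $\int|e|w\leq\sup|e_0|/c$, and (\ref{diff}) yields the uniform bound.
\end{proof}

We can now prove the main theorem. The perturbation by a ball is inspired by the speed estimate of Tso (1985) and by the Aleksandrov--Krylov maximum principle.

\begin{proof}[Proof of Theorem \ref{main}]
By Theorem \ref{exist} and Lemma \ref{equiv}, weak solutions exist and each determines a price and an allocation. It is therefore enough to prove the estimate in (iii) for arbitrary weak solutions $K$ and $\tilde K$ of the two markets. The case $\delta=0$ then gives (i) and (ii).

Let $\ell$ be the diameter of $\Omega$. The inradius of a convex body is at least its volume divided by its surface area. So each of $K_a$ and $\tilde K_a$ contains a ball of radius $2R$, where $R>0$ depends only on $\Omega,g,w,a$. The positive constants $c$, $C$ and $\tau$ below also depend only on these data.

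Take $b\in(a,1]$ and $I=[\max(a,b-\tau),b]$, with $\tau$ to be chosen. Put
\[
M=\max_{s\in I}d_H(K_s,\tilde K_s),\qquad
\varepsilon=\frac{d_H(K_b,\tilde K_b)}{R}+\frac{M+\delta}{2\ell}.
\]
We claim that $M\leq\varepsilon\ell$. This is clear if $\varepsilon=0$ or $\varepsilon\geq1$, so assume $0<\varepsilon<1$.

Let $z_0$ be the center of a ball of radius $2R$ in $K_a$. For $s\in I$, let $B_s$ be the closed ball with center $z_0$ and radius $R\,((s-b+\tau)/\tau)^{1/d}$, so that $j_B=R^d/(d\tau)$. Consider the chain
\[
L_s=(1-\varepsilon)K_s+\varepsilon B_s\subset K_s .
\]
At $s=b$ we have $h_L\leq h_K-\varepsilon R\leq h_{\tilde K}$ on $\Sp$, so $L_b\subset\tilde K_b$.

Next, $|\nabla h_L-\nabla h_K|\leq\varepsilon\ell$ and $f$ is Lipschitz, so
\[
\tilde f(\nabla h_L)\geq\big(1-C(\varepsilon+\delta)\big)f(\nabla h_K).
\]
By Lemma \ref{jac}, $f(\nabla h_K)j_K=\rho_{K_s}$ almost everywhere, and this function is bounded. Hence (\ref{bm}) gives
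\[
\big(\tilde f(\nabla h_L)\,j_L\big)^{1/d}\ \geq\ \rho_{K_s}^{1/d}-C(\varepsilon+\delta)+c\,\varepsilon\,\tau^{-1/d}.
\]
On the other hand, $w$ is bounded and $r,\tilde r$ are bounded away from zero, so Lemma \ref{lip} gives
\[
\tilde\rho_{\tilde K_s}^{\,1/d}\ \leq\ \rho_{K_s}^{1/d}+C(M+\delta).
\]
Since $M+\delta\leq2\ell\varepsilon$, all the error terms are at most a constant times $\varepsilon$. We fix $\tau$ so small that $c\,\varepsilon\,\tau^{-1/d}$ exceeds their sum. This choice does not depend on $b$, $\varepsilon$ or $\delta$.

Lemma \ref{comp}, applied in the second market, now shows that $L_s\subset\tilde K_s$ on $I$. Hence
\[
h_K-h_{\tilde K}\leq h_K-h_L\leq\varepsilon\ell\qquad\text{on }\Sp\times I.
\]
The same argument works with the two markets exchanged. The required inequality $f(\nabla h_L)\geq(1-C(\varepsilon+\delta))\tilde f(\nabla h_{\tilde K})$ again uses only that $f$ is Lipschitz and that $|f-\tilde f|\leq\delta$. This proves the claim.

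Substituting the value of $\varepsilon$ in $M\leq\varepsilon\ell$, we find
\[
\max_{s\in I}d_H(K_s,\tilde K_s)\ \leq\ \frac{2\ell}{R}\,d_H(K_b,\tilde K_b)+\delta .
\]
We start from $b=1$, where $K_1=\tilde K_1=\Omega$, and apply this inequality at most $\lceil1/\tau\rceil$ times.
\end{proof}

\subsection{Large finite markets}

Uniqueness implies that, in the limit, the outcome of TTC depends only on the distribution of the agents.

\begin{theorem}\label{lln}
Let finite markets converge to a market satisfying Assumption A. Let $Y(x,\theta)$ be a favorite house of $\theta$ in $K_{p(x)}$. Then the TTC outcomes satisfy
\[
\frac1n\sum_{i=1}^n\big|y_i-Y(x_i,\theta_i)\big|\longrightarrow0 .
\]
Moreover, for $0<s<1$, the set $H_n$ of houses unsold at the first moment when at most $sn$ remain converges to $K_s$ in Hausdorff distance.
\end{theorem}

\begin{proof}
By Theorem \ref{main} and the proof of Theorem \ref{exist}, the laws of $(x,\theta,y,U)$ converge to that of $(x,\theta,Y(x,\theta),p(x))$. The price is continuous outside $N$, and the favorite house is continuous at every $(\theta,s)$ with $s>0$ where it is unique. So $Y$ is continuous $\gamma$-almost everywhere, and the first statement follows.

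Let $z\in\Omega\setminus K_s$. In equilibrium, with positive probability, $y$ lies outside $K_s$ and in the interior of the convex hull of $K_s\cup\{z\}$. In that event $p(x)>s$ and $h(\theta,s)\leq\theta\cdot y<\max(h(\theta,s),\theta\cdot z)$. Thus
\begin{equation}\label{wanted}
\Prob\big(p(x)>s,\ \theta\cdot z>\theta\cdot y\big)>0 .
\end{equation}
Suppose that $z_n\in H_n$ tends to $z$ along a subsequence. By (\ref{wanted}) and weak convergence, for large $n$ some agent of rank $U>s$ strictly prefers $z_n$ to the house she receives. This is impossible, since $z_n$ was unsold when she left. So all limit points of $H_n$ lie in $K_s$.

Conversely, let an open set $O$ meet $K_s$. Then $\Prob(y\in O,\ p(x)<r)>0$ for some $r<s$. For large $n$, some house of $O$ is therefore sold in a cycle whose interval of ranks starts below $r$. This house is in $H_n$, unless that interval contains $(r,s)$. If the exception occurred infinitely often, there would be no envy in the limit among agents with ranks in $(r,s)$. Their houses would then lie on the boundary of the convex hull of the support of their law. This boundary is null, a contradiction. So $O$ meets $H_n$ for large $n$.
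\end{proof}

Two examples illustrate the result. First, let $\Omega$ be a ball centered at the origin, and let the market be regular and invariant under simultaneous rotations of $x$ and $\theta$. By uniqueness the budget sets are concentric balls, and agent $(x,\theta)$ receives $|x|\,\theta$.

Second, let houses and tastes be independent and uniform, and let $\partial\Omega$ be smooth with positive curvature. Then (FLOW) is Firey's flow, with speed $\kappa\,|\Omega|/|\Sp|$. It has a smooth solution that contracts to a point (Tso 1985; Gage and Hamilton 1986 for $d=2$). By the change of variables formula this is a weak solution, so it is the limit of TTC. After rescaling, the smooth flow becomes round (Gage and Hamilton 1986; Andrews 1999; Guan and Ni 2017; Brendle, Choi and Daskalopoulos 2017). So, as $n\to\infty$ and then $s\to0$, the last unsold houses form a ball, for every such $\Omega$.

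\section{An application to revealed preference}

\subsection{A canonical utility function}

Let $(x,q)$ now be a random observation of a consumer, who buys the bundle $x\in\Omega$ at the price vector $q\in\Sp\cap\R^d_+$. As before, $x$ has a density. Setting $\theta=-q$ and $v=1-p$ in the duality of Ekeland and Galichon gives the following dictionary.

\begin{center}
\small
\begin{tabular}{|l|l|l|}
\hline
 & Housing market & Consumer data\\ \hline
$(x,\theta)$ & endowment and taste & bundle and minus prices\\
$K_s$ & budget set & upper contour set of $v$\\
$h$ & indirect utility & minus the expenditure function\\
$\nabla h$ & house received & compensated demand\\
$D^2h$ & radii of curvature & minus the Slutsky matrix\\
$y=x$ & no-trade equilibrium & rationalizable data\\ \hline
\end{tabular}
\end{center}

Given a Borel utility $v$, a \emph{compensated demand} is a random bundle
\[
y\in\argmin\{q\cdot z:\ z\in\Omega,\ v(z)\geq v(x)\}.
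\]
We call the data \emph{rationalizable} if $y=x$ is a compensated demand for some $v$. Noisy data fail this test. So we ask for less, and call $v$ \emph{balanced} if it has a compensated demand with the same law as $x$. The consumer then buys the right bundles in the aggregate, though possibly on the wrong occasions. The money she wastes is
\[
\mathcal{I}=\E\,[\,q\cdot(x-y)\,]\geq0 .
\]
This is a money-metric index of the kind proposed by Varian (1990), with the utility selected by the data.

\begin{proposition}
A balanced quasi-concave utility always exists. For any balanced utility, $\mathcal{I}=0$ if and only if the data are rationalizable.

If the law of $(x,-q)$ satisfies Assumption A, then $v=1-p$ is the only balanced utility, up to increasing transformations and null sets, and it is nondecreasing in each good. In this case, TTC applied to $n$ independent observations gives $\frac1n\sum_iq_i\cdot(x_i-y_i)\to\mathcal{I}$ almost surely.
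\end{proposition}

\begin{proof}
A utility $v$ is balanced exactly when $1-v$ is an equilibrium price, so existence is Theorem \ref{exist}. If $\mathcal{I}=0$, then $x$ is itself a compensated demand. If the data are rationalizable, the no-trade allocation is in the core by Theorem \ref{core}. Then $\mathcal{I}=0$, since otherwise moving every agent from $x$ to $y$ would be an improvement.

Uniqueness and convergence follow from Theorems \ref{main} and \ref{lln}. Finally, let $z\in K_s$ with $0<s<1$, and let $z'\in\Omega$ satisfy $z'\geq z$. Whenever $p(x)>s$ we have $\theta\cdot z'\leq\theta\cdot z\leq\theta\cdot y$. By (\ref{wanted}), $z'\in K_s$. So $v$ is nondecreasing.
\end{proof}

\subsection{Afriat's inequalities and optimal assignment}

The weights in Theorem 0(iii) are the multipliers in Afriat's inequalities, and they come from a concave utility. In a continuum this is an additional requirement, because a quasi-concave function need not have a concave increasing transform (de Finetti 1949). The flow meets it in the following case. For the smooth isotropic flow, concavity of this kind is a form of the Harnack inequality of Chow (1991); see Bourni and Langford (2023).

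\begin{theorem}\label{afriat}
Suppose that Assumption A holds, that $\theta$ is independent of $x$, and that $f$ is log-concave. Then $V=\log(1-p)$ is concave. In equilibrium, almost surely, the weight $\lambda=|\nabla V(y)|$ is positive and
\begin{equation}
V(z)-V(y)\leq\lambda\,\theta\cdot(y-z)\qquad\text{for all }z\in\Omega. \tag{AFRIAT}
\end{equation}
Consequently $\E\,[\lambda\,\theta\cdot(z-y)]\leq0$ for every random house $z$ of law $\mu$. That is, the equilibrium solves the optimal assignment problem with weights $\lambda$.
\end{theorem}

\begin{proof}
Independence means that $\rho_K=w$ for every $K$. Take $t_0,t_1,\alpha\in(0,1)$ and $t=t_0^{1-\alpha}t_1^\alpha$. For $s\in[1-t,1]$ put
\[
L^i_s=K_{1-(1-s)t_i/t},\qquad L_s=(1-\alpha)L^0_s+\alpha L^1_s .
\]
By Lemma \ref{jac}, $f(\nabla h_{L^i})\,j_{L^i}=(t_i/t)\,w$ almost everywhere. By (\ref{bm}), the inequality of arithmetic and geometric means, and the log-concavity of $f$,
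\[
f(\nabla h_L)\,j_L\geq\big(f(\nabla h_{L^0})\,j_{L^0}\big)^{1-\alpha}\big(f(\nabla h_{L^1})\,j_{L^1}\big)^{\alpha}=w .
\]
As $L_1=\Omega$, Lemma \ref{comp} gives
\[
(1-\alpha)K_{1-t_0}+\alpha K_{1-t_1}\subset K_{1-t}.
\]
This says that $V$ is concave. It is finite on $\inte\Omega$, because $K_s\to\Omega$ as $s\to1$.

Almost surely $V$ is differentiable at $y$, and $\nabla V(y)\neq0$ because $p(y)>0$. By concavity, $-\nabla V(y)$ is an outer normal to $K_{p(y)}$ at $y$. So is $\theta$, and Lemma \ref{jac} gives $\nabla V(y)=-\lambda\theta$. Then (AFRIAT) is the gradient inequality. Finally, $V(y)$ and $V(z)$ are logarithms of uniform variables, so they have the same finite mean. Taking expectations in (AFRIAT) gives the last statement, where the expectation may equal $-\infty$.
\end{proof}

\section{Concluding remarks}

We close with three questions that our results leave open.

\bigskip

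First, Theorem \ref{lln} gives no rate of convergence. Theorem \ref{main}(iii) is quantitative, but it measures perturbations in the uniform norm of the density, which does not cover empirical measures. A rate would be a first step towards inference on the index $\mathcal{I}$.

\bigskip

Second, there is room between Assumption A and Proposition \ref{many}. We do not know whether a positive continuous density is enough for uniqueness. Nor do we know whether positive weights as in Theorem \ref{afriat} exist in every regular market.

\bigskip

Third, we have assumed linear utilities throughout. Linearity makes budget sets convex and allows them to be mixed with balls. For other utilities, which are dual to nonlinear budgets in revealed preference theory, one may expect a flow of the same type, but a proof of uniqueness would need a substitute for inequality (\ref{bm}).

\section*{References}

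{\small
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Afriat, S. (1967). The construction of utility functions from expenditure data. \emph{International Economic Review} 8.
\item Andrews, B. (1999). Gauss curvature flow: the fate of the rolling stones. \emph{Inventiones Mathematicae} 138.
\item Aumann, R. (1964). Markets with a continuum of traders. \emph{Econometrica} 32.
\item Bogachev, V. and A. Kolesnikov (2009). Mass transport generated by a flow of Gauss maps. \emph{Journal of Functional Analysis} 256; arXiv:0803.1436.
\item Bourni, T. and M. Langford (2023). Differential Harnack inequalities via concavity of the arrival time. \emph{Communications in Analysis and Geometry} 31.
\item Brendle, S., K. Choi and P. Daskalopoulos (2017). Asymptotic behavior of flows by powers of the Gaussian curvature. \emph{Acta Mathematica} 219.
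\item Calder, J. and C. Smart (2020). The limit shape of convex hull peeling. \emph{Duke Mathematical Journal} 169.
\item Che, Y.-K. and O. Tercieux (2026). Top trading cycles in large markets: the asymptotic irrelevance of priorities. arXiv:2607.10819.
\item Chow, B. (1991). On Harnack's inequality and entropy for the Gaussian curvature flow. \emph{Communications on Pure and Applied Mathematics} 44.
\item de Finetti, B. (1949). Sulle stratificazioni convesse. \emph{Annali di Matematica Pura ed Applicata} 30.
\item Ekeland, I. (2010). Existence, uniqueness and efficiency of equilibrium in hedonic markets with multidimensional types. \emph{Economic Theory} 42.
\item Ekeland, I. and A. Galichon (2013). The housing problem and revealed preference theory: duality and an application. \emph{Economic Theory} 54.
\item Firey, W. (1974). Shapes of worn stones. \emph{Mathematika} 21.
\item Gage, M. and R. Hamilton (1986). The heat equation shrinking convex plane curves. \emph{Journal of Differential Geometry} 23.
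\item Greinecker, M. and C. Kah (2021). Pairwise stable matching in large economies. \emph{Econometrica} 89.
\item Greinecker, M. and K. Podczeck (2026). The core in a distributional economy. arXiv:2604.25761.
\item Guan, P. and L. Ni (2017). Entropy and a convergence theorem for Gauss curvature flow in high dimension. \emph{Journal of the European Mathematical Society} 19.
\item Kolesnikov, A. (2009). Weak regularity of Gauss mass transport. arXiv:0904.1852.
\item Krylov, N. (1987). \emph{Nonlinear Elliptic and Parabolic Equations of the Second Order}. Reidel.
\item Leshno, J. and I. Lo (2021). The cutoff structure of top trading cycles in school choice. \emph{Review of Economic Studies} 88.
\item Reny, P. (2015). A characterization of rationalizable consumer behavior. \emph{Econometrica} 83.
\item Roth, A. and A. Postlewaite (1977). Weak versus strong domination in a market with indivisible goods. \emph{Journal of Mathematical Economics} 4.
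\item Shapley, L. and H. Scarf (1974). On cores and indivisibility. \emph{Journal of Mathematical Economics} 1.
\item Tso, K. (1985). Deforming a hypersurface by its Gauss--Kronecker curvature. \emph{Communications on Pure and Applied Mathematics} 38.
\item Varian, H. (1990). Goodness-of-fit in optimizing models. \emph{Journal of Econometrics} 46.
\end{list}}

\end{document}
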